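# Stopped Scores: Proper Scoring of Multivariate Tails at Forecast-Dependent Thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

Stress testing asks what a whole market does when one portfolio falls below its own risk threshold. Existing tail scores either fix that threshold in advance or see only the portfolio's scalar outcome. We determine which forecast-dependent thresholds can be scored. Take a compact outcome space and laws whose portfolio outcome is atomless with full support. A weakly continuous threshold then admits a proper score that ignores the bulk and identifies the entire multivariate law below the threshold *if and only if it is a stopping rule*, meaning that no change above the threshold can move it. In the same setting, no bounded loss on a fixed number of scenarios has exactly these minimisers unless the threshold is constant. For Value-at-Risk we give a closed-form kernel score that is valid for all laws. On finite outcome spaces with one never-scored outcome, we also characterise what continuous proper scores can identify under any open region rule. There the stopping property is no longer sufficient.

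## 1 Introduction

A scenario generator used for risk management must describe the scenarios in which a strategy loses heavily. TailDiff [Zhao et al., 2026] guides a diffusion model with a proper score for the worst $\alpha$ fraction of each strategy's profit and loss (PnL). Its population theorem identifies these scalar tail laws and leaves the dependence between strategies free. Yet reverse stress tests, capital allocations, CoVaR and Marginal Expected Shortfall (MES) all concern that dependence. They are read from the *stress law*, the law of the whole scenario on the event that the PnL falls below a threshold.

The difficulty is that the threshold belongs to the forecast. In conditional generation and in backtesting, each forecast meets a single outcome, so the true Value-at-Risk (VaR) is not available. A forecaster who chooses where to be scored can gain by moving the region. Known constructions overcome this for the VaR tail of a scalar outcome. The multivariate evidence has been negative: neither CoVaR nor MES is elicitable, even jointly with VaR [Fissler and Hoga, 2024].

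We show that this obstruction does not extend to the stress law. Nor is VaR special: the threshold need not be elicitable at all. What matters is whether it can be located by reading the forecast upwards from its worst outcomes.

The paper makes three contributions.

- **Method:** We introduce a *gate*, which switches a second score on over a forecast-dependent set while keeping the total proper. For VaR it gives a closed-form score that identifies the multivariate stress law under every distribution (Theorem 2).
- **Theory:** For continuous thresholds and regular laws, a score that ignores the bulk and identifies the stress law exists exactly when the threshold is a stopping rule (Theorem 1). On finite outcome spaces we give an exact criterion for continuous scores and general open region rules (Theorem 3).
- **Limits:** In the setting of Theorem 1, an exact bounded fixed-batch loss exists only for constant thresholds (Proposition 1).

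## 2 Related Work

### 2.1 Scores for Fixed Regions

Restricting an ordinary score to extreme outcomes generally destroys propriety [Lerch et al., 2017]. Censored, threshold-weighted and transformed kernel scores repair this, also in several dimensions [Diks et al., 2011, Gneiting and Ranjan, 2011, Holzmann and Klar, 2017, Allen et al., 2023]. In these constructions the region does not depend on the forecast.

### 2.2 Tail and Systemic Risk Elicitation

The closest positive results are the quantile-weighted continuous ranked probability score (CRPS) of Gneiting and Ranjan [2011] and the tail scores of Fissler et al. [2026, Sec. 5.3], on which TailDiff builds. Both concern a scalar outcome and a quantile threshold. For dependence under stress, Fissler and Hoga [2024] replace real-valued scores by lexicographically ordered pairs. Gupta and Deo [2026] learn stress laws by extreme-value extrapolation. We know of no earlier real-valued score that targets the multivariate law below a forecast's own threshold, and no characterisation of the admissible thresholds.

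### 2.3 Batch Losses and Borrowed Ideas

Fair ensemble scores are studied by Ferro [2014]. Frongillo et al. [2022] exploit the fact that an expected batch loss is a polynomial in the laws, as we do in Proposition 1. Multiplying one score by a reported weight goes back to Fissler and Ziegel [2016] and Frongillo and Kash [2021]. Our gate combines that idea with the convexity of the quadratic-over-linear function. Theorem 3 is analogous to slice criteria for convex renormings [Deville et al., 1993].

## 3 The Stress-Law Scoring Problem

### 3.1 From Projected Tails to Stress Laws

Write an outcome as $x=(y,z)\in\mathcal X=[0,1]\times\mathcal Z$, with $\mathcal Z$ compact metric. Here $y$ is the PnL on an increasing bounded scale, so small values are adverse. The coordinate $z$ records the rest of the scenario, compactified if necessary.

Let $\mathcal P$ be the set of laws on $\mathcal X$ with the weak topology. A law is *regular* if its $y$-marginal is atomless with support $[0,1]$. Let $\mathcal R$ be the convex set of regular laws.

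A *threshold rule* is a map $\tau:\mathcal C\to[0,1]$, where $\mathcal C$ is $\mathcal R$ or $\mathcal P$. The *stress law* of $F$ is its restriction to $\{y<\tau(F)\}$. For regular $F$, this restriction determines the threshold, the probability of stress and the conditional law under stress.

We call $\tau$ a **stopping rule** if, for all $F,F'\in\mathcal C$,

$$F'=F\text{ on }\{y\le\tau(F)\}\quad\Longrightarrow\quad\tau(F')=\tau(F).\tag{1}$$

The lower quantile $\mathrm{VaR}_\alpha(F)=\inf\{t:F(y\le t)\ge\alpha\}$, for $\alpha\in(0,1)$, is the basic example.

### 3.2 What a Tail Score Must Do

A *score* is a bounded function $S(F,x)$ that is measurable in $x$. Write $S(F,P)=\int S(F,x)\,dP(x)$. The *regret* of forecast $F$ under truth $P$ is

$$D(P,F)=S(F,P)-S(P,P).$$

The score is *proper* if $D\ge0$, and it *separates* $P$ and $F$ if $D(P,F)>0$. It is *continuous* if it is jointly continuous on $\mathcal P\times\mathcal X$.

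The score is **$\tau$-local** on $\mathcal C$ if $S(F,\cdot)$ is constant on $\{y\ge\tau(F)\}$ for every $F\in\mathcal C$. An outcome in the forecast's bulk is then recorded only as "no stress". We seek a proper local score whose regret vanishes exactly when the stress laws agree.

## 4 Gated Scores

### 4.1 Construct the Gate

Fix the following data:

- a proper score $S_0$ with regret $D_0$;
- a law $P$ and a constant $K\ge0$;
- a bounded measurable function $\ell$;
- a measurable map $\psi$ into the unit ball of a separable Hilbert space.

For a forecast $F$, define

$$h_F=\int\ell\,dF-KD_0(F,P),\qquad \mu_F=\int\psi\,dF,\qquad b_F=2-\|\mu_F\|^2,\qquad\lambda_F=\frac{h_F^+}{b_F},$$

where $h^\pm=\max(\pm h,0)$. For a constant $C\ge2K\sup_F\lambda_F$, the gated score is

$$\begin{aligned}T(F,x)={}&CS_0(F,x)-2\lambda_F\big\{\ell(x)+KS_0(F,x)-KS_0(P,x)\big\}\\&+\lambda_F^2\big\{2+\|\mu_F\|^2-2\langle\mu_F,\psi(x)\rangle\big\}.\end{aligned}\tag{2}$$

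**Lemma 1 (Gate).** *The score $T$ is proper, with regret*

$$D(Q,F)=(C-2K\lambda_F)D_0(Q,F)+b_Q(\lambda_F-\lambda_Q)^2+\lambda_F^2\|\mu_F-\mu_Q\|^2+2\lambda_Fh_Q^-.\tag{3}$$

The number $\lambda_F$ acts as a stake. When $h_F\le0$, the gate is shut and $T(F,\cdot)=CS_0(F,\cdot)$. When $h_F>0$, the score also tests $\mu_F$. Because that test has weight $\lambda_F^2$, it fades out smoothly as the gate shuts.

### 4.2 A Closed Form for Value-at-Risk

This construction needs no compactness. Let $x$ range over any measurable space, and let $y=\Pi(x)\in\mathbb R$ be measurable. Let $\phi$ be a measurable map into the unit ball of a separable Hilbert space such that $\nu\mapsto\int\phi\,d\nu$ is injective on finite signed measures. The feature map of a Gaussian kernel on $\mathbb R^d$ qualifies. Let $w$ be a probability measure on $\mathbb R$ with a positive density.

For a forecast $F$, put

$$u_t=1-\frac{F(y\le t)}\alpha,\qquad\mu_t=\frac1\alpha\int_{\{y\le t\}}\phi\,dF.$$

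Set $\lambda_t=u_t/(2-\|\mu_t\|^2)$ if $u_t>0$, and $\lambda_t=0$ otherwise. Thus $\lambda_t>0$ exactly when $t<\mathrm{VaR}_\alpha(F)$. The *stress score* is

$$S_\alpha(F,x)=\int\Big[\lambda_t^2\big(2+\|\mu_t\|^2\big)-2\lambda_t+\frac{2\lambda_t}\alpha\mathbf 1\{y\le t\}\big(1-\lambda_t\langle\mu_t,\phi(x)\rangle\big)\Big]\,w(dt).\tag{4}$$

For a generated batch, (4) is a finite sum of kernel terms over the lowest-ranked scenarios. Setting $\phi=0$ gives the quantile-weighted CRPS on the scale $w((-\infty,y])$, up to a positive factor and a term in $y$ alone.

## 5 Theoretical Analysis

We first characterise the admissible thresholds. We then treat VaR, general regions and finite batches. All proofs are in Appendix A.

**Population identification.**

**Theorem 1 (Optional stopping for proper scores).**

*(a) Let $\tau$ be a stopping rule on $\mathcal C$ that is lower semicontinuous at every regular law. There is a continuous score, proper on $\mathcal P$ and $\tau$-local on $\mathcal C$, such that for all $P\in\mathcal R$ and $F\in\mathcal P$,*

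$$D(P,F)=0\iff F=P\text{ on }\{y<\tau(P)\}.\tag{5}$$

*(b) Let $\tau$ be continuous on $\mathcal R$. Suppose some score is proper and $\tau$-local on $\mathcal R$, and separates any two regular laws with different thresholds. Then $\tau$ is a stopping rule on $\mathcal R$.*

*Consequently, for continuous $\tau$ on $\mathcal R$, a proper $\tau$-local score whose regret vanishes exactly at equal stress laws exists if and only if $\tau$ is a stopping rule.*

**Interpretation:** The threshold may depend on the tail in a highly nonlinear way, including through the other coordinates $z$. It needs neither an identification function nor convex level sets. The proof climbs from the worst outcomes upwards. A score that already identifies the law below one level certifies that the forecast has not yet stopped, and this certificate opens a gate to the next level.

**The Value-at-Risk threshold.** Let $F^\alpha$ be the conditional law on the worst $\alpha$ fraction of outcomes, taking a proportional share of any mass at $\mathrm{VaR}_\alpha(F)$.

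**Theorem 2 (Closed-form stress score).** *In the setting of Section 4.2, $S_\alpha$ is proper on all laws, and $S_\alpha(F,\cdot)$ is constant on $\{y\ge\mathrm{VaR}_\alpha(F)\}$. Its regret vanishes exactly when $F$ and $P$ have the same $\mathrm{VaR}_\alpha$ and agree strictly below it. If $P(y\in I)\le Mw(I)$ for all intervals $I$, then for every $F$,*

$$\Big\|\int\phi\,dF^\alpha-\int\phi\,dP^\alpha\Big\|\le11\left(\frac{M\,D(P,F)}\alpha\right)^{1/5}.\tag{6}$$

**Interpretation:** A single real-valued loss identifies the stress law and, under the density bound, controls its maximum mean discrepancy. This is consistent with Fissler and Hoga [2024], since a function of an elicitable object need not be elicitable.

**General regions.** Now let $\mathcal X$ be finite, with a distinguished outcome $o$. An *open region rule* assigns to each law a set $A(F)\subseteq\mathcal X\setminus\{o\}$ such that every set $\{F:x\in A(F)\}$ is open in the simplex. A score is *$A$-local* if $S(F,x)=S(F,o)$ for all $x\notin A(F)$.

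Let $L$ be a nonempty compact convex set of laws. A function $f$ with $f(o)=0$ is *readable on $L$* if every maximiser $Q\in L$ of $\int f\,dQ$ satisfies $\{f\ne0\}\subseteq A(Q)$. Call $L$ *blocked* if every readable function has constant expectation on $L$.

**Theorem 3 (Exact criterion on finite spaces).** *For every open region rule there is a continuous proper $A$-local score $S^*$ such that, for all laws $P$ and $F$, the following are equivalent:*

1. *some continuous proper $A$-local score separates $P$ and $F$;*
2. *$S^*$ separates them;*
3. *no blocked set contains both.*

*In particular, such a score identifies $(A(F),F|_{A(F)})$ if and only if this pair is constant on every blocked set.*

**Finite implementation.** A *batch loss* is a bounded measurable function of $B$ independent draws from $F$ and $R$ independent draws from $P$. Call it *exact* if, for every regular $P$, its expectation is minimised over regular $F$ by precisely the laws with the stress law of $P$.

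**Proposition 1 (Fixed batches need fixed thresholds).** *Let $\tau$ be a continuous stopping rule on $\mathcal R$. An exact batch loss exists for some finite $B$ and $R$ if and only if $\tau$ is constant.*

Take $\mathcal Z$ to be a point and $\tau=\mathrm{VaR}_\alpha$. The proposition then shows that a gap between population and finite-batch objectives, like the one TailDiff quantifies, arises for every bounded batch loss aimed only at the tail law.

## 6 Examples

### 6.1 Dependence across Strategies

Let two PnLs have the same continuous marginal law. Suppose they are equal under $P$ and independent under $F$. Every objective built from their separate tail laws treats $F$ as correct. The stress score separates $F$ from $P$.

For $J$ strategies with atomless PnLs, the sum of the $J$ stress scores identifies all $J$ stress laws. It therefore determines every CoVaR, MES and Expected Shortfall contribution at level $\alpha$ that is well defined.

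### 6.2 Thresholds That Can and Cannot Be Scored

**Worst VaR across desks.** Let $z\in[0,1]^J$ contain the desks' PnLs and set

$$\tau(F)=\inf\Big\{t:\max_jF(y\le t,\ z_j\le t)\ge\alpha\Big\}.$$

When $y=\min_jz_j$, this is the lowest of the desks' VaRs. It is not elicitable: mixing two laws with different worst desks can change their common value of $\tau$. It is nevertheless a stopping rule, and it is lower semicontinuous by the portmanteau theorem. Theorem 1(a) applies.

**Nonlinear risk limits.** For continuous $c:\mathcal X\to\mathbb R^k$ and $\Phi:\mathbb R^k\to\mathbb R$, let

$$\tau(F)=\inf\Big\{t:\Phi\Big(\int_{\{y\le t\}}c\,dF\Big)\ge0\Big\},\qquad\inf\emptyset=1.$$

This is a stopping rule. It is lower semicontinuous at regular laws, because the integrals converge uniformly in $t$ along any sequence tending to such a law. Theorem 1(a) applies with no convexity assumption on $\Phi$.

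**Mean and Expected Shortfall.** The mean of $y$ and its Expected Shortfall are continuous on $\mathcal R$. Each can be changed by rearranging mass above it. By Theorem 1(b), no proper local score identifies the stress law at either threshold.

### 6.3 Stopping Is Not Enough for Non-Nested Regions

Let $\mathcal X=\{1,2,3,o\}$, with probabilities $p_i$ and indices modulo 3. Include $i$ in $A(F)$ unless $p_{i+1}\le0.2$ and $p_{i+2}\ge0.3$. This rule is open. At most one index is omitted, and the other two coordinates certify its omission. So the law on $A(F)$ determines $A(F)$.

Let $L$ be the convex hull of the six laws

$$(p_i,p_{i+1},p_{i+2})=(0.25\pm0.2,\ 0.2,\ 0.3),\qquad i=1,2,3.$$

In the coordinates $q=20(p-0.25)$, these are $(\pm4,-1,1)$.

Suppose $f\ne0$ is readable on $L$, and put $m=\max_j|f_j|$. Some maximiser is one of the six laws, say one omitting $i$. Then $f_i=0$, so the maximum of $f\cdot q$ is at most $2m$. But if $|f_j|=m$, one of the two laws omitting $j$ gives at least $4m-m=3m$, a contradiction.

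Hence $L$ is blocked. No continuous proper local score separates any two of its members, although their regions differ.

## 7 Discussion

Forecast-dependent thresholds are compatible with proper scoring far beyond scalar quantiles. For continuous thresholds on regular laws, the stopping property is the only condition. For VaR, the stress score extends a tail-law objective from each strategy's PnL to the full scenario under stress.

**Limitations and future work.** The general score in Theorem 1 comes from a countable selection and is not explicit. That theorem makes no identification claim for irregular truths. The criterion for non-nested regions is proved only on finite spaces, and the exponent in (6) is not claimed to be optimal. These results concern objectives. We report no experiments and do not prove convergence of a guided sampler.

## References

S. Allen, D. Ginsbourger, and J. Ziegel. Evaluating forecasts for high-impact events using transformed kernel scores. *SIAM/ASA Journal on Uncertainty Quantification*, 11(3), 2023.

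R. Deville, G. Godefroy, and V. Zizler. *Smoothness and Renormings in Banach Spaces*. Longman, 1993.

C. Diks, V. Panchenko, and D. van Dijk. Likelihood-based scoring rules for comparing density forecasts in tails. *Journal of Econometrics*, 163(2), 2011.

C. A. T. Ferro. Fair scores for ensemble forecasts. *Quarterly Journal of the Royal Meteorological Society*, 140, 2014.

T. Fissler and Y. Hoga. Backtesting systemic risk forecasts using multi-objective elicitability. *Journal of Business & Economic Statistics*, 42(2), 2024.

T. Fissler, F. Liu, R. Wang, and L. Wei. Elicitability and identifiability of tail risk measures. *Mathematical Finance*, 36(3), 2026.

T. Fissler and J. F. Ziegel. Higher order elicitability and Osband's principle. *The Annals of Statistics*, 44(4), 2016.

R. Frongillo and I. A. Kash. Elicitation complexity of statistical properties. *Biometrika*, 108(4), 2021.

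R. Frongillo, D. Kimpara, and B. Waggoner. Proper losses for discrete generative models. arXiv:2211.03761, 2022.

T. Gneiting and R. Ranjan. Comparing density forecasts using threshold- and quantile-weighted scoring rules. *Journal of Business & Economic Statistics*, 29(3), 2011.

M. Gupta and A. Deo. An extreme value perspective on learning stress laws. arXiv:2607.10700, 2026.

H. Holzmann and B. Klar. Focusing on regions of interest in forecast evaluation. *The Annals of Applied Statistics*, 11(4), 2017.

S. Lerch, T. L. Thorarinsdottir, F. Ravazzolo, and T. Gneiting. Forecaster's dilemma: Extreme events and forecast evaluation. *Statistical Science*, 32(1), 2017.

S. Zhao, P. Wong, L. Zhang, R. Li, and X. Hu. TailDiff: Tail-guided diffusion for risk-sensitive generation. In *Advances in Neural Information Processing Systems*, 2026.

## A Theoretical Results and Proofs

### A.1 Notation and Preliminary Identities

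In this subsection $\mathcal X$ is compact metric. Then $\mathcal P$ is compact and metrisable, and every continuous score has continuous regret.

Choose a dense sequence $(f_i)_{i\ge1}$ in the unit ball of $C(\mathcal X)$, and put $\phi=(2^{-i}f_i)_{i\ge1}\in\ell^2$. This map is continuous, has norm at most one, and its integrals distinguish finite signed measures.

For every score,

$$D(P,F)+D(F,P)=\int\{S(F,x)-S(P,x)\}\,d(P-F)(x).\tag{7}$$

If the score is proper and both $S(F,\cdot)$ and $S(P,\cdot)$ are constant on a set carrying $P-F$, then both regrets vanish.

**Lemma 2 (Ties).** *For a continuous proper score, $D(P,F)=0$ if and only if $S(F,\cdot)=S(P,\cdot)$.*

*Proof.* Suppose $D(P,F)=0$, and let $P_\varepsilon=(1-\varepsilon)P+\varepsilon\delta_x$. Propriety gives

$$S(P_\varepsilon,P_\varepsilon)\le S(F,P_\varepsilon),\qquad S(P_\varepsilon,P)\ge S(P,P)=S(F,P).$$

Expanding the first inequality and using the second yields $S(P_\varepsilon,x)\le S(F,x)$. Letting $\varepsilon\downarrow0$ gives $S(P,\cdot)\le S(F,\cdot)$.

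Integrating against $F$ shows that $D(F,P)=0$. Exchanging the two laws gives the reverse inequality. The converse is immediate. ∎

**Lemma 3 (Countable sums).** *Given a nonempty family of continuous proper scores, some uniformly convergent positive combination of countably many members separates every pair that any member separates.*

*Proof.* The sets $\{(P,F):D(P,F)>0\}$ are open in the second-countable space $\mathcal P^2$. Countably many of them therefore have the same union as the whole family. Sum the corresponding scores $S_n$ with weights $2^{-n}/(1+\|S_n\|_\infty)$. ∎

Such sums preserve continuity, propriety and locality.

### A.2 Proof of Lemma 1

Integrating (2) against $Q$ gives

$$T(F,Q)=CS_0(Q,Q)+(C-2K\lambda_F)D_0(Q,F)-2\lambda_Fh_Q+\lambda_F^2\big\{b_Q+\|\mu_F-\mu_Q\|^2\big\}.$$

In particular, $T(Q,Q)=CS_0(Q,Q)-b_Q\lambda_Q^2$. Subtract, and substitute $h_Q=b_Q\lambda_Q-h_Q^-$, to obtain (3). Every term in (3) is non-negative because $b_Q\ge1$ and $C\ge2K\lambda_F$. ∎

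### A.3 Proof of Theorem 1

#### A.3.1 Sufficiency

Call a score *admissible* if it is continuous, proper on $\mathcal P$ and $\tau$-local on $\mathcal C$.

Fix $P\in\mathcal R$. Say that $s\in[0,\tau(P)]$ is *reached* if some admissible score has both of the following properties:

- $S(F,\cdot)$ is constant on $\{y\ge s\}$ for every $F\in\mathcal P$;
- $D(Q,P)=0$ implies $Q=P$ on $\{y<s\}$, for every $Q\in\mathcal P$.

The zero score reaches $0$. If $s_n\uparrow s$ are reached, a uniformly convergent positive sum of their scores reaches $s$. Hence there is a largest reached level $s$. Let $S_0$ be a score reaching it. We suppose that $s<\tau(P)$ and derive a contradiction. Put $p=P(y<s)$, so that $p<1$.

**Step 1: a certificate that the forecast has not stopped.** We claim that there is an integer $n\ge1$, with $s+1/n<1$, such that for all $Q\in\mathcal C$ and $t\in[s,s+1/n]$,

$$Q(y\le t)+nD_0(Q,P)<p+\frac1n\quad\Longrightarrow\quad\tau(Q)>t.\tag{8}$$

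Otherwise, for all large $n$ there are $Q_n\in\mathcal C$ and $t_n\in[s,s+1/n]$ that satisfy the inequality and have $\tau(Q_n)\le t_n$. Then $D_0(Q_n,P)\le2/n$. Pass to a subsequence along which $Q_n\to Q_\infty$ and $Q_n|_{\{y\le t_n\}}\to\nu$ weakly.

By continuity, $D_0(Q_\infty,P)=0$, so $Q_\infty=P$ on $\{y<s\}$. Testing against functions compactly supported in this open set shows that $\nu=P$ there as well. The total mass of $\nu$ is at most $p$. Therefore $\nu=P|_{\{y<s\}}$.

Splice the lower part of $Q_n$ to the upper part of $P$:

$$R_n=Q_n|_{\{y\le t_n\}}+c_nP|_{\{y>t_n\}},\qquad c_n=\frac{Q_n(y>t_n)}{P(y>t_n)}.$$

Since $P(y=s)=0$, we have $c_n\to1$ and $R_n\to P$. Also $R_n\in\mathcal C$, because $R_n$ is regular whenever $Q_n$ is.

The stopping property gives $\tau(R_n)=\tau(Q_n)\le t_n$. Lower semicontinuity at $P$ then gives $\tau(P)\le s$, a contradiction. This proves (8).

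**Step 2: open the gate.** Since $P(y=s)=0$, we can choose $s_1$ with

$$s<s_1<\min\{s+1/n,\tau(P)\},\qquad P(y\le s_1)<p+1/n.$$

For $t\in(s,s_1)$, let $T_t$ be the gated score (2) built from $S_0$ and $P$, with

$$K=n,\qquad C=4n,\qquad\ell=p+\tfrac1n-\mathbf 1\{y\le t\},\qquad\psi=\phi\,\mathbf 1\{y\le t\}.$$

Write $\lambda_t(F)$ for its stake. This is at most $2$, so Lemma 1 applies. Hence $S_1=\int_s^{s_1}T_t\,dt$ is proper. We check that $S_1$ reaches $s_1$.

*Continuity.* If $(F_k,x_k)\to(F,x)$, then $T_t(F_k,x_k)\to T_t(F,x)$ unless $t$ is the $y$-coordinate of $x$ or an atom of the $y$-marginal of $F$. There are only countably many such $t$, so bounded convergence applies.

*Locality.* Every $T_t(F,\cdot)$ is constant on $\{y>t\}$. Hence $S_1(F,\cdot)$ is constant on $\{y\ge s_1\}$. Now let $F\in\mathcal C$. If $\lambda_t(F)=0$, then $T_t(F,\cdot)=CS_0(F,\cdot)$. If $\lambda_t(F)>0$, then (8) gives $\tau(F)>t$. In both cases $T_t(F,\cdot)$ is constant on $\{y\ge\tau(F)\}$.

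*Identification.* By the choice of $s_1$, we have $\lambda_t(P)>0$ for every $t\in(s,s_1)$. If $D_1(Q,P)=0$, the third term of (3) gives

$$\int_{\{y\le t\}}\phi\,dQ=\int_{\{y\le t\}}\phi\,dP$$

for almost every such $t$. Thus $Q=P$ on $\{y<s_1\}$.

So $s_1>s$ is reached, contradicting maximality. We conclude that $\tau(P)$ is reached.

**Step 3: one score for all truths.** Apply Lemma 3 to the family of all admissible scores, obtaining an admissible score $S$.

Suppose $P\in\mathcal R$ and $F\ne P$ on $\{y<\tau(P)\}$. A score reaching $\tau(P)$ has $D(F,P)>0$, and hence $D(P,F)>0$ by Lemma 2. So $S$ separates the pair.

Conversely, suppose $F=P$ on $\{y<v\}$, where $v=\tau(P)$. If $v=1$, then $F=P$. Otherwise, spread the remaining mass of $F$ slightly over $\{y>v\}$. This gives regular laws $F_k\to F$ that agree with $P$ on $\{y\le v\}$.

By (1), $\tau(F_k)=v$. Locality and (7) give $D(P,F_k)=0$, and continuity gives $D(P,F)=0$. This proves (5). ∎

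#### A.3.2 Necessity

Let $P,Q\in\mathcal R$ agree on $\{y\le v\}$, where $v=\tau(P)$. We may assume $v<1$.

First suppose that they agree on $\{y\le v+\delta\}$ for some $\delta>0$. Put

$$P_a=(1-a)P+aQ,\qquad U=\{a\in[0,1]:\tau(P_a)=v\}.$$

The set $U$ is closed and contains $0$. If $a\in U$ and $a'$ is close to $a$, then $\tau(P_{a'})<v+\delta$. The scores of $P_a$ and $P_{a'}$ are then both constant on $\{y>v+\delta\}$, which carries their difference. By (7) the regrets vanish, so the separation hypothesis gives $a'\in U$. Thus $U$ is also open, and $\tau(Q)=v$.

In general, define

$$Q_\delta=P|_{\{y\le v+\delta\}}+\frac{P(y>v+\delta)}{Q(y>v+\delta)}\,Q|_{\{y>v+\delta\}}.$$

These laws are regular, and $\tau(Q_\delta)=v$ by the first case. They converge to $Q$ as $\delta\downarrow0$, so $\tau(Q)=v$. This proves (b).

For the final assertion, let $\tau$ be a stopping rule and let $F,P$ be regular. Agreement on $\{y<\tau(P)\}$ is then equivalent to equality of their stress laws, by (1). In the other direction, regular laws with different thresholds have different stress laws, so (b) applies. ∎

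### A.4 Proof of Theorem 2

When $\lambda_t>0$, we have $\|\mu_t\|\le1-u_t$, and hence $u_t/2\le\lambda_t\le u_t\le1$. The score is therefore bounded. If $y\ge\mathrm{VaR}_\alpha(F)$, then $\lambda_t\mathbf 1\{y\le t\}=0$ for every $t$, which proves locality.

**Propriety.** Fix $t$, and use subscripts for the law. The $P$-expectation of the integrand in (4) is

$$-2\lambda_Fu_P+\lambda_F^2\big\{2+\|\mu_F\|^2-2\langle\mu_F,\mu_P\rangle\big\}.$$

Let $r_t$ be this quantity minus its value at $F=P$, so that $D(P,F)=\int r_t\,w(dt)$.

If $u_P>0$, completing the square gives

$$r_t=\big(2-\|\mu_P\|^2\big)(\lambda_F-\lambda_P)^2+\lambda_F^2\|\mu_F-\mu_P\|^2,\tag{9}$$

and the first factor is at least one.

If $u_P\le0$ and $\lambda_F=0$, then $r_t=0$. If $u_P\le0$ and $\lambda_F>0$, then $\|\mu_F\|\le1$ and $\|\mu_P\|\le1+|u_P|$. The expression in braces is then at least $1-2|u_P|$, so

$$r_t\ge\lambda_F^2+2|u_P|\lambda_F(1-\lambda_F)\ge\lambda_F^2.\tag{10}$$

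Hence the score is proper.

**Identification.** If the two VaRs differ, then (9) or (10) is positive between them, and the regret is positive. If they equal $v$ and the regret is zero, then (9) gives $\mu_F=\mu_P$ for almost every $t<v$. Injectivity gives $F=P$ on $\{y<v\}$. Conversely, equal VaRs and equal restrictions give identical scores.

**Regret bound.** Put $\eta=(MD(P,F)/\alpha)^{1/5}$. The density bound makes the $y$-marginal of $P$ atomless, so the case $\eta=0$ follows from identification. The case $\eta>1/4$ is trivial, because the left side of (6) is at most $2$.

Otherwise, let $I=\{t:\eta\le u_t(P)\le2\eta\}$. This interval has $P(y\in I)=\alpha\eta$, so $w(I)\ge\alpha\eta/M$. Some $t\in I$ therefore satisfies

$$r_t\le\frac{MD(P,F)}{\alpha\eta}=\eta^4.$$

At this $t$, we have $\lambda_P\in[\eta/2,2\eta]$, and (9) gives $|\lambda_F-\lambda_P|\le\eta^2\le\eta/4$. Hence $\lambda_F\in[\eta/4,9\eta/4]$. It follows that $0<u_F\le9\eta/2$, and (9) gives $\|\mu_F-\mu_P\|\le4\eta$.

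The measure $F^\alpha-\alpha^{-1}F|_{\{y\le t\}}$ is non-negative with mass $u_F$, and likewise for $P$. The left side of (6) is therefore at most

$$\|\mu_F-\mu_P\|+u_F+u_P\le4\eta+\tfrac92\eta+2\eta<11\eta.\qquad∎$$

### A.5 Proof of Theorem 3

Let $S^*$ be given by Lemma 3, applied to all continuous proper $A$-local scores. Then statements 1 and 2 are equivalent. Write $f(Q)=\int f\,dQ$.

**Blocked sets cannot be separated.** Let $L$ be blocked, and let $S$ be a continuous proper local score. Choose $P_*\in L$ minimising $S(Q,Q)$ over $Q\in L$, and set $f(x)=S(P_*,o)-S(P_*,x)$. For $Q\in L$,

$$0\le D(Q,P_*)\le S(P_*,Q)-S(P_*,P_*)=f(P_*)-f(Q).\tag{11}$$

So $P_*$ maximises $f$ on $L$, and every maximiser $Q$ has $D(Q,P_*)=0$. By Lemma 2, $S(Q,\cdot)=S(P_*,\cdot)$. Locality at $Q$ then gives $\{f\ne0\}\subseteq A(Q)$.

Thus $f$ is readable, and so it has constant expectation on $L$. By (11) and Lemma 2, all members of $L$ have the same score. Hence statement 1 implies statement 3.

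**Unseparated laws form a blocked set.** Fix $P$ and let

$$L=\{Q:D^*(Q,P)=0\}.$$

The map $Q\mapsto S^*(Q,Q)$ is concave, being a minimum of affine functions. So $L$ is the zero set of a continuous non-negative convex function, and is compact and convex. By Lemma 2, all its members have the same $S^*$-score.

Suppose that $f$ is readable and has non-constant expectation on $L$. Let $O$ be the open set of laws $Q$ for which

$$\{f\ne0\}\cup\{x:S^*(P,x)\ne S^*(P,o)\}\subseteq A(Q).$$

Every maximiser of $f$ on $L$ lies in $O$, by readability and by locality of $S^*$. By compactness, we can choose $c<\max_Lf$ with $f<c$ on $L\setminus O$.

On the compact set $\{Q\notin O:f(Q)\ge c\}$, the regret $D^*(Q,P)$ is bounded away from zero. So for large $K$,

$$h_Q=f(Q)-c-KD^*(Q,P)\le0\qquad\text{for all }Q\notin O.$$

Build the gate (2) with $S_0=S^*$, $\ell=f-c$, $\psi=0$ and $C$ large enough. It is continuous and proper. It is also $A$-local, because its stake is positive only on $O$.

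On $L$ the stake equals $(f(Q)-c)^+/2$, which is not constant. By (3), the gated score separates two members of $L$. This contradicts the choice of $S^*$. Hence $L$ is blocked, and statement 3 implies statement 2.

Finally, (7) shows that no proper local score separates two laws with the same region and the same restriction to it. This gives the last assertion. ∎

### A.6 Proof of Proposition 1

Suppose $\tau\equiv v$, and put $\psi=\phi\,\mathbf 1\{y<v\}$. For generated draws $x_1,x_2$ and one observation $\xi$, use the loss

$$\big\langle\psi(x_1)-\psi(\xi),\ \psi(x_2)-\psi(\xi)\big\rangle.$$

Its expectation is $\|\int\psi\,d(F-P)\|^2$ plus a term depending only on $P$. It is therefore exact.

Now suppose $\tau(P_0)<\tau(P_1)$ for some regular $P_0,P_1$, and that an exact loss exists, with expectation $\mathcal L(F,P)$. Choose a nondegenerate closed interval $I\subset(\tau(P_0),\tau(P_1))$. Choose a law $\nu\ne P_1(\cdot\mid y\in I)$ whose $y$-marginal is atomless with support $I$. For $a\in[0,1]$, put

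$$P_a=(1-a)P_0+aP_1,\qquad F_a=P_a|_{\{y\notin I\}}+P_a(y\in I)\,\nu.$$

Both laws are regular and affine in $a$. Hence

$$g(a)=\mathcal L(F_a,P_a)-\mathcal L(P_a,P_a)$$

is a polynomial of degree at most $B+R$.

For small $a$, continuity gives $\tau(P_a)<\min I$. By (1), the laws $F_a$ and $P_a$ then have the same stress law, so $g(a)=0$. The polynomial $g$ therefore vanishes identically.

But $F_1$ and $P_1$ differ inside $\{y<\tau(P_1)\}$, so exactness requires $g(1)>0$. This is a contradiction. ∎
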